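# BIC-Type Regularization Parameter Selectors Can Be Loss Efficient in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

The generalized information criterion charges $\kappa_n$ for each variable in a penalized fit. Selectors with $\kappa_n\to2$ are regarded as efficient, and those with $\kappa_n\to\infty$ as consistent but inefficient. We ask how large $\kappa_n$ can be before efficiency is lost. We study the LASSO, SCAD, and MCP in Gaussian linear regression with $d\le n$ predictors, a well-conditioned design, and a strictly convex objective. The search range ends between $2\sqrt{\log d}$ and a power of $\log d$ standard errors, and the smallest standardized risk $R_n$ on the path satisfies $\log\log d\ll R_n\ll d$. We show that every $\kappa_n=o\{\log(d/R_n)\}$ above a fixed constant is asymptotically loss efficient, and that this order is sharp. For SCAD and MCP with correlated predictors, we also assume that the large coefficients do not cluster. For these two penalties, the single choice $\kappa_n=\sqrt{\log d}$ is then efficient when $R_n\le d^{1-\delta}$, and consistent when the nonzero coefficients exceed a large multiple of $\sqrt{\log d}$ standard errors. Under orthogonal designs, we obtain the exact limiting efficiency of the ordinary BIC for polynomially decaying coefficients; it equals one in an explicit range. We also give an example in which BIC-type selectors are efficient and AIC is not.

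KEY WORDS: Akaike information criterion; Bayesian information criterion; Loss efficiency; Minimax concave penalty; Smoothly clipped absolute deviation.

## 1. INTRODUCTION

The LASSO (Tibshirani 1996), the smoothly clipped absolute deviation penalty (SCAD; Fan and Li 2001), and the minimax concave penalty (MCP; Zhang 2010) each produce a path of sparse fits, from which one must be chosen. Zhang, Li, and Tsai (2010) proposed choosing it by a generalized information criterion (GIC), which adds $\kappa_n$ times the model size to the deviance of the penalized fit. They called a selector AIC-type if $\kappa_n\to2$, and BIC-type if $\kappa_n\to\infty$ and $\kappa_n/\sqrt n\to0$. They proved that BIC-type selectors are consistent in fixed dimension. They also proved that AIC-type selectors asymptotically attain the smallest loss on the path when shrinkage is negligible, and concluded that BIC-type selectors lack this property in general.

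Later work kept the two goals apart. Flynn, Hurvich, and Simonoff (2013) extended the efficiency theory of AIC-type selectors. Fan and Tang (2013) and Wang, Kim, and Li (2013) obtained consistency in high dimensions, taking $\kappa_n\gg\log d$ for Gaussian responses. This division reflects the classical conflict between AIC and BIC (Shao 1997; Yang 2005). For ordered families of models, it has been addressed by procedures that adapt between the two behaviors (Ing 2007; Ding, Tarokh, and Yang 2018). On a regularization path, however, the benchmark for efficiency is itself a shrinkage estimator. It is therefore natural to ask whether a diverging $\kappa_n$ must be inefficient at all.

We show that it need not be. Our setting has Gaussian errors and a well-conditioned design that makes the objective strictly convex. The smallest risk $R_n$ on the path is $o(d)$ and dominates the logarithm of the search range. Efficiency then holds for all $\kappa_n=o\{\log(d/R_n)\}$ above a constant, and it can fail at order $\log(d/R_n)$. For SCAD and MCP with correlated predictors we add a no-clustering condition. Shrinkage need not be negligible, and the full model need not be correct. The same argument yields consistency for SCAD and MCP under strong signals, so one fixed criterion can serve both goals.

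The closest result known to us is Theorem 2 of Jiang and Zhang (2013). For soft thresholding of independent normal means, they showed that a false discovery rate threshold attains the expected smallest loss when $\log d\ll R_n\ll d$. Our conclusion is in probability rather than in expectation. It covers the GIC, correlated designs, and the SCAD and MCP paths, and it needs only $R_n\gg\log\log d$ on a polylogarithmic search range. Donoho and Johnstone (1995) observed that unbiased risk estimation is unreliable for very sparse means. Bellec and Zhang (2021) gave oracle inequalities for such tuning over finite families.

Section 2 describes the setting. Sections 3 and 4 treat efficiency and consistency. Section 5 works out three examples analytically, and Section 6 discusses limitations. All proofs are in the appendixes.

## 2. PENALIZED LEAST SQUARES FUNCTION

### 2.1 Penalized Estimators and Conditions

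Let $y=\mu+\epsilon\in\mathbb R^n$, and let $X$ be a nonrandom $n\times d$ matrix. We rescale so that the error variance is one and the columns of $X$ have unit norm. Coefficients and $\lambda$ are thus measured in units of $\sigma/\sqrt n$. Write $G=X^TX$, and let $X\theta$ be the projection of $\mu$ on the columns of $X$. The approximation error is $\Delta=\|\mu-X\theta\|^2$. All of these quantities may depend on $n$.

For $\lambda\in[0,\Lambda]$, the estimator $b(\lambda)$ minimizes
$$\tfrac12\|y-Xb\|^2+\sum_{j=1}^dp_\lambda(|b_j|).\tag{1}$$
For the LASSO, $p'_\lambda(t)=\lambda$, and we put $\nu=0$. For the other two penalties,
$$p'_\lambda(t)=\min\{\lambda,\ \nu(a\lambda-t)_+\}.$$
Here $a>2$ and $\nu=1/(a-1)$ for SCAD, while $a>1$ and $\nu=1/a$ for MCP. The constant $a$ is fixed.

When $G=I$, the solution is obtained coordinatewise from the thresholding rule
$$\eta_\lambda(z)=z-\operatorname{sgn}(z)\,\lambda\, w(|z|/\lambda),\qquad w(x)=\min\{x,\ 1,\ \nu'(a-x)_+\},\tag{2}$$
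where $\nu'=\nu/(1-\nu)$. For the LASSO, $w(x)=\min(x,1)$.

Two conditions are in force throughout.

(C1) $\epsilon\sim N(0,I_n)$ and $d\to\infty$. The eigenvalues of $G$ lie in a fixed interval $[\phi_1,\phi_2]$ with $\phi_1>\nu$.

(C2) $\Lambda$ is nonrandom and $\Lambda\ge2\sqrt{\log d}$.

Condition (C1) implies that $d\le n$ and that (1) is strictly convex. Given $\phi_1>0$, the inequality $\phi_1>\nu$ can be met by increasing $a$. Condition (C2) lets the search pass above the noise level.

### 2.2 Generalized Information Criterion

Let $\mathrm{RSS}(\lambda)=\|y-Xb(\lambda)\|^2$, and let $df(\lambda)$ be the number of nonzero entries of $b(\lambda)$. The selected parameter $\hat\lambda$ is any minimizer over $[0,\Lambda]$ of
$$\mathrm{GIC}(\lambda)=\mathrm{RSS}(\lambda)+\kappa_n\,df(\lambda).\tag{3}$$
Up to scale, this is criterion (12) of Zhang, Li, and Tsai (2010). The loss is $\|\mu-Xb(\lambda)\|^2=\Delta+\ell(\lambda)$, where $\ell(\lambda)=\|X\{b(\lambda)-\theta\}\|^2$. We use their notion of efficiency.

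*Definition 1 (Loss efficiency).* The selector is asymptotically loss efficient if
$$\mathrm{LE}=\frac{\Delta+\ell(\hat\lambda)}{\Delta+\min_{\lambda\in[0,\Lambda]}\ell(\lambda)}\to1\quad\text{in probability.}$$

## 3. EFFICIENCY

We measure sparsity by the oracle risk
$$R_n=\min_{\lambda\in[0,\Lambda]}E\ell(\lambda),$$
and write $u_n^2=\log(d/R_n)$. No coefficient is required to be exactly zero.

(C3) $R_n/\log\Lambda\to\infty$ and $R_n/d\to0$.

(C4) The penalty is the LASSO, or $G=I$, or
$$\sup_{u_n/4\le x\le2a\Lambda}\#\{j:x\le|\theta_j|\le x+1\}=o(R_n).\tag{4}$$

If $\Lambda$ is at most a power of $\log d$, Condition (C3) reads $\log\log d\ll R_n\ll d$. Condition (4) prevents order $R_n$ large coefficients from lying within one standard error of each other.

**Theorem 1.** *Assume (C1)–(C4), and let $\kappa_0=5+4\phi_2/(\phi_1-\nu)$. If*
$$\kappa_n\ge\kappa_0\qquad\text{and}\qquad\kappa_n/\log(d/R_n)\to0,$$
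*then $\ell(\hat\lambda)/R_n\to1$ and $\min_\lambda\ell(\lambda)/R_n\to1$ in probability. In particular, the selector is asymptotically loss efficient, whatever the value of $\Delta$.*

Appendix A contains the proof. Because $d/R_n\to\infty$, the permitted range always includes BIC-type selectors. Example 1 shows that its upper limit cannot be raised.

*Remark 1.* The usual argument shows that AIC estimates the loss up to an additive constant, and this forces $\kappa_n\to2$. We use three different facts. First, noise fitted by a variable with a small true coefficient lowers the criterion by at most about $\kappa_0$. Second, dropping a variable with a large coefficient costs at least order $\log(d/R_n)$ in loss, which is much more than $\kappa_n$. Third, a vanishing increase of the risk-optimal $\lambda$ leaves only $O_P\{R_n/\log(d/R_n)\}$ variables with small coefficients in the model, and does not change the risk to first order.

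*Remark 2.* Using a variance estimate $\tilde\sigma^2$ in the criterion amounts to replacing $\kappa_n$ by $\kappa_n\tilde\sigma^2/\sigma^2$. The lemmas behind Theorem 1 do not involve $\kappa_n$. Hence, when $\kappa_n\to\infty$, it suffices that $\tilde\sigma^2/\sigma^2$ and its reciprocal be bounded in probability. The estimate need not be consistent.

## 4. CONSISTENCY

Now suppose that $\mu=X\theta$, and let $\alpha_0$ be the support of $\theta$. The inequality that controls overfitting in Theorem 1 has the following by-product.

**Theorem 2.** *Assume (C1) and (C2), and use SCAD or MCP. Suppose that $\kappa_n/\log\Lambda\to\infty$ and $\kappa_n\le\log d$. There is a constant $K_0$, depending only on $(\phi_1,\phi_2,a)$, with the following property. If $\min_{j\in\alpha_0}|\theta_j|\ge K_0\sqrt{\log d}$, then with probability tending to one, $b(\hat\lambda)$ has support $\alpha_0$ and equals the least squares estimator on $\alpha_0$.*

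Appendix B contains the proof. Combining the two theorems gives the next statement.

**Corollary 1.** *Assume (C1), (C2), and $\log\Lambda=O(\log\log d)$, and use SCAD or MCP. Let $\log\log d\ll\kappa_n\ll\log d$; for instance, $\kappa_n=\sqrt{\log d}$. This selector is consistent under the signal condition of Theorem 2. It is also asymptotically loss efficient for all means satisfying (C4) and $\log\log d\ll R_n\le d^{1-\delta}$, for any fixed $\delta>0$.*

*Remark 3.* Corollary 1 does not contradict Yang (2005). His theorem concerns the maximal risk over a fixed parametric model, where the standardized benchmark is bounded. Here the benchmark is the best point on the path, and its loss diverges.

## 5. EXAMPLES

In this section, (C1) and (C2) hold, $G=I$, and $\log\Lambda=O(\log\log d)$. Appendix C contains the proofs.

*Example 1 (The upper limit is sharp).* A penalty of order $\log(d/R_n)$ can discard signals that are worth keeping.

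**Proposition 1.** *Let $s\to\infty$, $s/d\to0$, and $\liminf\kappa_n/\log(d/s)>0$. For each of the three penalties, there are a constant $m>1$ and means with $s$ nonzero coefficients such that (C3) holds, $\log(d/R_n)\sim\log(d/s)$, and $\mathrm{LE}\ge m^2-o_P(1)$.*

*Example 2 (Ordinary BIC).* Polynomial decay is the standard setting in which BIC is inefficient for nested least squares (Shibata 1981; Shao 1997). On a regularization path, the answer depends on the number of predictors.

**Proposition 2.** *Let $\theta_j=c_0\sqrt n\,j^{-q}$ and $d=\lfloor n^\omega\rfloor$, where $c_0>0$, $q>1/2$, and $1/(2q)<\omega\le1$. Suppose that $\Delta=O(nd^{1-2q})$, $\Lambda^2\ge2\log n$, and $\kappa_n=\log n$. Put $K=\int_0^\infty w(t^{-q})^2\,dt$. Then, for each of the three penalties,*
$$\mathrm{LE}\to\max\left\{1,\ \frac1{(2q-1)(2\omega-1/q)K}\right\}^{1-1/(2q)}\quad\text{in probability.}$$

For the LASSO, $K=2q/(2q-1)$, so the ordinary BIC is efficient exactly when $\omega\ge3/(4q)$. For SCAD with $a=3.7$ and $q=1$, we have $K\approx1.60$, and the boundary is $\omega\approx0.81$.

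*Example 3 (The roles reversed).* Within the scope of Theorem 1, AIC can be the inefficient selector.

**Proposition 3.** *Use the LASSO or SCAD. Let $\theta_1=(\log d)^{1/4}$, let all other coefficients be zero, and let $\Delta=0$. Every selector with $\kappa_0\le\kappa_n=o(\log d)$ is asymptotically loss efficient. For $\kappa_n=2$, there is $c>0$ such that $\liminf P(\mathrm{LE}\ge c\sqrt{\log d})>0$.*

## 6. DISCUSSION

Under the conditions of Theorem 1, efficiency does not single out $\kappa_n=2$. It holds from a constant up to, but not including, order $\log(d/R_n)$. This interval can contain consistent selectors. Its upper end lies below the penalties used by Fan and Tang (2013) and Wang, Kim, and Li (2013), and Proposition 1 shows that those penalties can lose efficiency.

The results are asymptotic and involve logarithms of $d$, so they do not determine a good $\kappa_n$ in small samples. We have not optimized $\kappa_0$, and we do not know whether (4) can be removed for SCAD and MCP with correlated predictors. The proofs use Gaussian errors and strict convexity. Generalized linear models and designs with $d>n$ are not covered.

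## APPENDIX A: PROOF OF THEOREM 1

We establish five lemmas before proving the theorem. Write $R=R_n$, $u=u_n$, and $\kappa=\kappa_n$. By changing the signs of columns, assume that $\theta_j\ge0$. The constants $c$ and $C$ depend only on $(\phi_1,\phi_2,a)$, and "whp" means with probability tending to one. The vector $x_J$ equals $x$ on the index set $J$ and is zero elsewhere. We write $\|x\|_G^2=x^TGx$.

For an $L$-Lipschitz function $F$ of $\epsilon$, we use
$$P(|F-EF|>x)\le2e^{-x^2/(2L^2)},\qquad\operatorname{var}F\le E\|\nabla F\|^2$$
(Boucheron, Lugosi, and Massart 2013, theorems 5.6 and 3.20). In particular, $F^2/EF^2\to1$ in probability if $L$ is bounded and $EF^2\to\infty$.

Put $\xi=X^T\epsilon$. Let $\partial_\lambda(b)$ be the set of vectors $r$ with $r_j=\operatorname{sgn}(b_j)p'_\lambda(|b_j|)$ when $b_j\ne0$, and $|r_j|\le\lambda$ otherwise. The estimator $b=b(\lambda)$ is characterized by
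$$r(\lambda):=\xi-G(b-\theta)\in\partial_\lambda(b).$$
Equivalently, $b=\eta_\lambda(z)$, where
$$z=z(\lambda):=b+r=\theta+\xi+(I-G)(b-\theta).$$
Thus $b_j\ne0$ exactly when $|z_j|>\lambda$.

**Lemma 1.** *Under (C1), the following statements hold.*

*(a) $b(\lambda)$ is Lipschitz in $\epsilon$, with constant $\sqrt{\phi_2}/(\phi_1-\nu)$.*

*(b) For $\lambda'\ge\lambda$, $\|b(\lambda')-b(\lambda)\|\le C(\lambda'-\lambda)\sqrt{df(\lambda)}$.*

*(c) $c\|\eta_\lambda(\theta+\xi)-\theta\|^2\le\ell(\lambda)\le C\|\eta_\lambda(\theta+\xi)-\theta\|^2$.*

*Proof.* The function $p_\lambda(|x|)+\nu x^2/2$ is convex. Hence $(r-\tilde r)^T(b-\tilde b)\ge-\nu\|b-\tilde b\|^2$ whenever $\tilde r\in\partial_\lambda(\tilde b)$, and therefore
$$(\phi_1-\nu)\|b-\tilde b\|\le\|\xi-G(\tilde b-\theta)-\tilde r\|.\tag{A.1}$$
The same inequality applies to the subproblem in any block of coordinates, with the other coordinates held fixed.

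For (a), let $\tilde b$ be the solution for another noise vector.

For (b), apply (A.1) at $\lambda'$ with $\tilde b=b(\lambda)$. We can choose $\tilde r\in\partial_{\lambda'}(\tilde b)$ equal to $r(\lambda)$ off the support of $\tilde b$, and within $C(\lambda'-\lambda)$ of it on the support.

For (c), take $\tilde b=\eta_\lambda(\theta+\xi)$ and $\tilde r=\theta+\xi-\tilde b$. Then $\|b-\tilde b\|\le C\|\tilde b-\theta\|$. Exchanging the roles of $G$ and $I$ gives $\|b-\tilde b\|\le C\|b-\theta\|$. The triangle inequality completes the proof. ∎

Part (c) is a residual error bound of the type in Pang (1987). Since $|x-\eta_\lambda(x)|\le\lambda$, it gives
$$\ell(\lambda)\ge cV(\lambda),\qquad V(\lambda):=\sum_j(\xi_j-\lambda)_+^2,\qquad EV(\lambda)\asymp\frac{d\,e^{-\lambda^2/2}}{(1+\lambda)^3}.\tag{A.2}$$
Here $V$ is nonincreasing in $\lambda$, and $\sqrt V$ is $C$-Lipschitz in $\epsilon$.

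Assume (C3). Let $\lambda^*$ attain $R$, and define the set of large coefficients by
$$S=\{j:\theta_j>u/4\}.$$
Since $EV(u)/R\to\infty$, we have $\lambda^*\ge u$ for large $n$. The error $|\eta_\lambda(\theta_j+\xi_j)-\theta_j|$ is at least $\min(\theta_j,1)$ when $\xi_j\le-1$. It is at least $\theta_j$ when $\theta_j\le\lambda$ and $\xi_j\le0$. Lemma 1(c) and (A.2) therefore yield
$$|S|+\|\theta_{S^c}\|^2\le CR,\qquad d\,e^{-(\lambda^*)^2/2}\le C(\lambda^*)^3R.\tag{A.3}$$

Let $P_S$ be the projection on the columns in $S$, and put $\tilde\xi=X^T(I-P_S)\epsilon$. Let $k(\lambda)$ be the number of nonzero entries of $b(\lambda)$ outside $S$.

**Lemma 2.** *Assume (C1) and (C2). For each $\delta>0$, whp, simultaneously for all $\lambda\in[0,\Lambda]$,*
$$2|\tilde\xi^Tb(\lambda)|\le\delta\|b_{S^c}(\lambda)\|^2+\kappa_0k(\lambda)+C_\delta\log\{\Lambda(1+|S|)\}.$$
*This holds for any nonrandom set $S$. It also holds for any design with at most $d$ columns, each of norm at most one, that satisfies the eigenvalue bounds in (C1).*

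*Proof.* Let $\bar b(\lambda)$ be $b_{S^c}(\lambda)$ soft-thresholded at level $1/\Lambda$. For fixed $\lambda$, put $f(\epsilon)=(I-P_S)X\bar b(\lambda)$. This map is $L$-Lipschitz with $L=\phi_2/(\phi_1-\nu)$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\nabla f$ has rank at most $\bar k$, the number of nonzero entries of $\bar b$.

For $|t|\le1/(2L)$, the map $\epsilon\mapsto\epsilon-tf(\epsilon)$ is a bi-Lipschitz bijection. Its Jacobian determinant is at least $(1-|t|L)^{\bar k}\ge e^{-2|t|L\bar k}$. A Gaussian change of variables, as in Ramer (1974), gives
$$E\exp\{t\epsilon^Tf-t^2\|f\|^2/2-2|t|L\bar k\}\le1.$$
Take $|t|=\min\{\delta/\phi_2,1/(2L)\}$ and use both signs. With probability at least $1-2e^{-x}$,
$$2|\tilde\xi^T\bar b|\le\delta\|\bar b\|^2+4L\bar k+C_\delta x.\tag{A.4}$$

For each $m=0,1,\ldots$, take a grid of $[0,\Lambda]$ that contains $\Lambda$, has mesh at most $c2^{-m}/\Lambda$, and has at most $C2^m\Lambda^2$ points. Apply (A.4) at its points with $x=3\log\Lambda+2m$. The total failure probability over all grids is $O(1/\Lambda)$. In addition, $\|\tilde\xi\|_\infty\le\Lambda$ whp.

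Given $\lambda$, choose the smallest $m$ with $df(\lambda)\le4^m$, and round $\lambda$ up to a point $\lambda^+$ of that grid. Lemma 1(b) gives $\|b(\lambda^+)-b(\lambda)\|\le1/\Lambda$. Hence, for $j\notin S$,
$$|\bar b_j(\lambda^+)|\le|b_j(\lambda)|,\qquad|\bar b_j(\lambda^+)-b_j(\lambda)|\le2/\Lambda.$$
It follows that $\bar k(\lambda^+)\le k(\lambda)$. Since $\tilde\xi_S=0$, it also follows that $2|\tilde\xi^T\{b(\lambda)-\bar b(\lambda^+)\}|\le4k(\lambda)$.

Finally, $m\le C\log\{2+|S|+k(\lambda)\}$, so $C_\delta x\le k(\lambda)+C'_\delta\log\{\Lambda(1+|S|)\}$. The coefficients of $k(\lambda)$ add to $4L+5=\kappa_0$. ∎

The next lemma finds a nearly optimal fit that uses few variables outside $S$.

**Lemma 3.** *Under (C1)–(C3), there is a nonrandom $\lambda'\in[u,\Lambda]$ such that*
$$E\ell(\lambda')=\{1+o(1)\}R\qquad\text{and}\qquad Ek(\lambda')=O(R/u^2).$$

*Proof.* Write $\lambda=\lambda^*$, $t=\lambda^{-1/2}$, and $\lambda'=\min(\lambda+5t,\Lambda)$. Primes denote quantities evaluated at $\lambda'$.

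*Step 1: A nonrandom set of likely variables.* We have $|\eta_{\lambda'}-\eta_\lambda|\le Ct$, and $\eta_{\lambda'}(x)$ lies between $0$ and $\eta_\lambda(x)$. Use the first fact on $S$ and the second on $S^c$. Lemma 1(c) and (A.3) then give $E\ell(\lambda')\le CR$. Consequently,
$$\|Ez-\theta\|^2+\|Ez'-\theta\|^2\le CR.$$
Let $A$ consist of $S$ and all $j$ for which $|Ez_j-\theta_j|$ or $|Ez'_j-\theta_j|$ exceeds $\lambda/4$. Put $B=A^c$. Then $|A\setminus S|\le CR/\lambda^2$ and $|A|\le CR$.

For $j\in B$, both $|Ez_j|$ and $|Ez'_j|$ are at most $\lambda/2$. By concentration, $P(b_j\ne0)$ and $P(b'_j\ne0)$ are at most $\pi:=2e^{-c\lambda^2}$.

*Step 2: The variables in $B$ have little effect on those in $A$.* The Cauchy–Schwarz inequality gives
$$\|Eb_B\|^2\le\pi E\|b_B\|^2\le C\pi R.\tag{A.5}$$
Put $g_j^2=\sum_{i\in A}G_{ij}^2$, so that $\sum_jg_j^2\le\phi_2^2|A|$. The Jacobian of $b$ has bounded operator norm, and its $j$th row vanishes almost everywhere on $\{b_j=0\}$. The variance inequality and (A.5) give
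$$E\|(Gb_B)_A\|^2\le C\|Eb_B\|^2+C\sum_{j\in B}g_j^2P(b_j\ne0)\le C\pi R.\tag{A.6}$$
Both bounds also hold for $b'$.

Since $b_A-\theta=(b-\theta)_A-\theta_B$, they imply $|Eb_B^TG(b_A-\theta)|\le C\sqrt\pi R$. Expanding $R=E\|b_A-\theta+b_B\|_G^2$ shows that
$$E\|b_A-\theta\|_G^2\le\{1+o(1)\}R.\tag{A.7}$$
Applying (A.1) to the block $A$, as in Lemma 1(b), gives
$$\|b'_A-b_A\|\le Ct\sqrt{|A|}+C\|\{G(b'_B-b_B)\}_A\|.$$
By (A.6),
$$E\|b'_A-b_A\|^2=o(R).\tag{A.8}$$

*Step 3: The variables in $B$ are negligible at $\lambda'$.* Define
$$\zeta=\xi-G(b'_A-\theta),\qquad W=\sum_{j\in B}(|\zeta_j|-\lambda'+2t)_+^2.$$
Apply (A.1) to the block $B$, with $\tilde b=0$ and with $\tilde r$ equal to $\zeta$ clipped to $[-\lambda',\lambda']$. This gives $\|b'_B\|^2\le CW$.

On $B$ we have $z'=\zeta+(I-G)b'_B$. If $b'_j\ne0$, then either $|\zeta_j|>\lambda'-t$ or $|\{(I-G)b'_B\}_j|>t$. Hence
$$k(\lambda')\le|A\setminus S|+CW/t^2.\tag{A.9}$$

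To bound $EW$, put $\zeta^\circ=\zeta+(I-G)Eb'_B$. By (A.5),
$$W\le2\sum_{j\in B}(|\zeta^\circ_j|-\lambda'+2t)_+^2+C\pi R.$$
For $j\in B$, the variable $\zeta_j^\circ$ has mean $Ez'_j$ and Lipschitz constant $L_j=1+Cg_j\le C$. Integrating its tail bound gives
$$E(|\zeta_j^\circ|-\lambda'+2t)_+^2\le C\exp\left\{-\frac{(\lambda'-2t-|Ez'_j|)^2}{2L_j^2}\right\}.$$
At most $C\lambda^3R$ indices in $B$ satisfy $|Ez'_j|>t$ or $L_j>1+t/\lambda'$. Each of these contributes at most $Ce^{-c\lambda^2}$. All other indices together contribute at most $Cd\,e^{-(\lambda'-4t)^2/2}$.

If $\lambda'=\lambda+5t$, this last quantity is at most $C\lambda^3e^{-\sqrt\lambda}R$ by (A.3). If $\lambda'=\Lambda$, it is at most $Ce^{-c\lambda^2}$ by (C2). In either case,
$$EW\le C\lambda^3e^{-\sqrt\lambda}R.$$
Now (A.9) gives the bound on $Ek(\lambda')$. The risk bound follows from (A.7), (A.8), and $E\|b'_B\|^2=o(R)$. ∎

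**Lemma 4.** *Under (C1)–(C3), $\min_\lambda\ell(\lambda)/R\to1$ in probability.*

*Proof.* Let $\lambda^\circ$ minimize $\ell$. Concentration gives $\ell(\lambda^\circ)\le\ell(\lambda^*)=\{1+o_P(1)\}R$.

Choose $\lambda_-\in[0,\Lambda]$ so that $EV(\lambda_-)$ is a large constant multiple of $R$. By (A.2), $\lambda^\circ\ge\lambda_-$ whp. A variable outside $S$ can then be active at $\lambda^\circ$ only if $|\xi_j|>\lambda_--1/\Lambda$ or $|z_j-\xi_j|>1/\Lambda$.

The expected number of indices of the first kind is at most $C\Lambda^2R$. The number of the second kind is at most $C\Lambda^2R$ whp, because $\|(z-\xi)_{S^c}\|^2\le C\{R+\ell(\lambda^\circ)\}$. Thus $df(\lambda^\circ)\le\Lambda^2R^2$ whp.

Round $\lambda^\circ$ up to a nonrandom grid with mesh at most $1/(\Lambda R)$ and $O(\Lambda^2R)$ points. By Lemma 1(b), this changes $\sqrt\ell$ by $O(1)$. Concentration and a union bound give $\sqrt\ell\ge\sqrt R-O_P\{\sqrt{\log(\Lambda R)}\}$ on the whole grid. Condition (C3) completes the proof. ∎

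Let $\gamma$ be the vector supported on $S$ with $X\gamma=P_S\epsilon$. Its entries are centered normal with variances at most $1/\phi_1$. For every $M\ge1$ and every $T\subset S$,
$$\|\gamma_T\|^2\le M|T|+\sum_{j\in S}\gamma_j^2I(\gamma_j^2>M).\tag{A.10}$$
The last sum has mean at most $CR/M^2$. It is therefore at most $R/M$ with probability at least $1-C/M$.

**Lemma 5.** *Assume (C1)–(C3). There is a random variable $c_n$, free of $\lambda$, such that uniformly on $[0,\Lambda]$,*
$$|\mathrm{RSS}(\lambda)-c_n-\ell(\lambda)-2\gamma^Tr(\lambda)|\le\kappa_0k(\lambda)+o_P(1)\{\ell(\lambda)+R\}.$$
*For the LASSO, or under (4), we also have $\gamma^Tr(\lambda)=o_P(1)\{\ell(\lambda)+R\}$ uniformly.*

*Proof.* Since $\xi=G\gamma+\tilde\xi$ and $G(b-\theta)=\xi-r$,
$$\mathrm{RSS}(\lambda)=\|y-X\theta\|^2+\ell(\lambda)-2\xi^T(b-\theta)=c_n+\ell(\lambda)+2\gamma^Tr-2\tilde\xi^Tb.$$
The first claim follows from Lemma 2, because $\|b_{S^c}\|^2\le C(\ell+R)$ and $\log\{\Lambda(1+|S|)\}=o(R)$.

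For the second claim, fix $M\ge1$. If $\lambda<M$, then $|\gamma^Tr|\le M\|\gamma\|_1=O_P(R)$. By (A.2), $\ell(\lambda)\ge c_Md$ whp throughout this range, and $d\gg R$.

Suppose that $\lambda\ge M$, and let $T=\{j\in S:r_j\ne0\}$. Whp, $\|r_S\|^2\le2\|\xi_S\|^2+C\ell\le C(\ell+R)$. Hence at most $C(\ell+R)/M^2$ indices in $T$ satisfy $|r_j|\ge M$ or $|b_j-\theta_j|\ge M$.

For large $n$, every other index in $T$ has $b_j\ne0$ and $0<p'_\lambda(|b_j|)<M\le\lambda$. This is impossible for the LASSO. For SCAD and MCP it implies $|\theta_j-a\lambda|\le M+M/\nu$, so (4) bounds the number of such indices by $o(R)$.

By (A.10), with probability at least $1-C/M-o(1)$,
$$|\gamma^Tr|\le\|\gamma_T\|\,\|r_S\|\le\{CM^{-1/2}+o(1)\}(\ell+R)$$
for all $\lambda\ge M$. Let $M\to\infty$. ∎

### Proof of Theorem 1

Let $D(\lambda)$ be the number of zero entries of $b(\lambda)$ in $S$, so that $df=|S|-D+k$. Each such entry has error at least $u/4$. Therefore $\kappa D(\lambda)\le C\kappa\,\ell(\lambda)/u^2=o(1)\ell(\lambda)$.

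Lemma 3 gives $\ell(\lambda')=\{1+o_P(1)\}R$ and $\kappa k(\lambda')=o_P(R)$. Insert Lemma 5 into $\mathrm{GIC}(\hat\lambda)\le\mathrm{GIC}(\lambda')$ and use $\kappa\ge\kappa_0$. We obtain
$$\{1-o_P(1)\}\ell(\hat\lambda)\le\{1+o_P(1)\}R+2J,\qquad J:=\gamma^T\{r(\lambda')-r(\hat\lambda)\}.\tag{A.11}$$
By Lemma 4, it remains to show that $J\le o_P(1)\{\ell(\hat\lambda)+R\}$. Lemma 5 gives this for the LASSO and under (4).

In the remaining case, $G=I$ and the penalty is SCAD or MCP. Then $\gamma=\xi_S$, $z=\theta+\xi$, and $\mathrm{RSS}(\lambda)$ equals $\|r(\lambda)\|^2$ plus a constant. By (2), each $r_j(\lambda)$ has a fixed sign and its modulus is nondecreasing in $\lambda$.

*Case 1: $\hat\lambda\ge\lambda'$.* Here
$$\|r(\hat\lambda)-r(\lambda')\|^2\le\mathrm{RSS}(\hat\lambda)-\mathrm{RSS}(\lambda')\le\kappa\{k(\lambda')+D(\hat\lambda)\}=o_P(1)\{\ell(\hat\lambda)+R\}.$$
Since $\|\xi_S\|^2=O_P(R)$, the Cauchy–Schwarz inequality gives the required bound.

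*Case 2: $\hat\lambda<\lambda'$.* Now $\|r_S(\hat\lambda)\|^2\le\|r_S(\lambda')\|^2=O_P(R)$. Thus $\ell(\hat\lambda)=O_P(R)$ by (A.11), and (A.2) shows that $\hat\lambda\ge u$ whp.

Let $T$ consist of the $j\in S$ with $\max\{|r_j(\lambda')|,|\xi_j|\}\ge u/8$. Then $|T|=O_P(R/u^2)$, and (A.10) gives $\|\xi_T\|^2=o_P(R)$. Define the nonincreasing Lipschitz function
$$H(x)=\min\{u,\ \nu'(a\lambda'-x)_+-\nu'(a\hat\lambda-x)_+\}.$$
For $j\in S\setminus T$, formula (2) gives $r_j(\lambda')-r_j(\hat\lambda)=H(\theta_j+\xi_j)$. Monotonicity gives $\xi_jH(\theta_j+\xi_j)\le\xi_jH(\theta_j)$. Moreover,
$$\sum_{j\in S}H(\theta_j)^2\le u^2|T|+C\|r_S(\lambda')\|^2+C\|\xi_S\|^2=O_P(R).$$
The terms indexed by $T$ are $o_P(R)$ by the Cauchy–Schwarz inequality. Hence $J\le\sum_{j\in S}\xi_jH(\theta_j)+o_P(R)$.

Order $S$ by the values $\theta_j$. The vector $\{H(\theta_j)\}$ then lies in the nonrandom cone of nonincreasing sequences. The projection of a standard normal vector on this cone has expected squared norm $\sum_{i\le|S|}1/i$ (Amelunxen et al. 2014). The last sum over $S$ is therefore at most $O_P(\sqrt{R\log R})=o_P(R)$. ∎

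## APPENDIX B: PROOF OF THEOREM 2

Take $S=\alpha_0$, and define $\gamma$, $\tilde\xi$, $k$, and $D$ as in Appendix A. The least squares estimator on $S$ is $b^\circ=\theta+\gamma$. Whp, $\|\gamma\|_\infty\le C\sqrt{\log d}$ and $\|\tilde\xi\|_\infty\le\lambda_1:=2\sqrt{\log d}$. For large $K_0$, it follows that $b(\lambda_1)=b^\circ$.

Write $b=b(\hat\lambda)$ and $Q=\|b-b^\circ\|^2$, and evaluate $k$ and $D$ at $\hat\lambda$. Then
$$0\ge\mathrm{GIC}(\hat\lambda)-\mathrm{GIC}(\lambda_1)\ge\phi_1Q-2\tilde\xi^Tb+\kappa(k-D).\tag{B.1}$$
For large $K_0$, we have $\kappa D\le4Q/K_0^2\le\phi_1Q/4$. Lemma 2 with $\delta=\phi_1/2$ now gives $Q\le C\log d$ whp, where $C$ does not depend on $K_0$. Hence $|b_j|\ge(K_0-C)\sqrt{\log d}$ on $S$, and $D=0$.

Suppose that $b_j\ne0$ for some $j\notin S$. Since $r=\tilde\xi-G(b-b^\circ)$,
$$\hat\lambda<|b_j+r_j|\le|\tilde\xi_j|+C\sqrt Q\le C\sqrt{\log d}.$$
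For large $K_0$, all coefficients in $S$ then exceed $a\hat\lambda$ in modulus, so $r_S=0$. Thus $b_{S^c}$ is the penalized estimator at $\hat\lambda$ for the design $(I-P_S)X_{S^c}$, whose true coefficients are zero.

The Gram matrix of this design is a Schur complement of $G$, so its eigenvalues lie in $[\phi_1,\phi_2]$. Apply Lemma 2 to it, with the empty set in place of $S$. Whp,
$$2|\tilde\xi^Tb|\le\phi_1Q/2+\kappa_0k+C\log\Lambda.$$
Because $k\ge1$ and $\kappa/\log\Lambda\to\infty$, this contradicts (B.1). Therefore $k=0$ and $\tilde\xi^Tb=0$, and (B.1) forces $Q=0$. ∎

## APPENDIX C: PROOFS OF PROPOSITIONS 1–3

Constants may now depend on the parameters of the examples. We begin with estimates shared by the first two. Put
$$v^2=2\log(d/s),\qquad\Gamma(\lambda)=\|\eta_\lambda(\theta)-\theta\|^2.$$
The function $\Gamma$ is nondecreasing.

For Proposition 1, choose a constant $\tau>0$ with $\kappa_n>\tau v^2$ for large $n$. Choose $m\in(1,1.4)$ so close to one that $w(m)>0$ and $m^2-w(m)^2\le\tau/2$. Let $s$ coefficients equal $mv$, let the others be zero, and let $\Delta=0$. Then $\Gamma(xv)=sv^2x^2w(m/x)^2$.

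For Proposition 2, put $s=(c_0\sqrt n)^{1/q}$ and $N(\lambda)=\#\{j:\theta_j>\lambda\}$. For fixed $x>0$, Riemann sums give
$$N(xv)\sim s(xv)^{-1/q},\qquad\Gamma(xv)\sim Ks(xv)^{2-1/q}.$$

In both cases, $U=\{j:\theta_j>1\}$ has at most $s$ elements, and $s\ll\Gamma(v)\le Csv^2$. For each small fixed $\delta>0$, the following statements hold uniformly in $\lambda$.

(i) *If $\lambda\ge v+1$, then $\ell(\lambda)=\{1+o_P(1)\}\Gamma(\lambda)$.* Indeed,
$$\|b(\lambda)-\eta_\lambda(\theta)\|^2\le C\|\xi_U\|^2+C\sum_j(|\xi_j|-v)_+^2,$$
and the right side has mean $O(s)$.

(ii) *If $\lambda\ge(1-\delta)v$, then $\ell(\lambda)\ge\{1-o_P(1)\}\Gamma(\lambda)$.* Keep only the errors on $U$ and at indices outside $U$ with $|\xi_j|\le v/2$. The latter indices have $b_j=0$. This gives
$$\sqrt{\ell(\lambda)}\ge\sqrt{\Gamma(\lambda)}-C\|\xi_U\|-\Big\{\sum_{j\notin U}\theta_j^2I(|\xi_j|>v/2)\Big\}^{1/2}.$$
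The claim follows because $\|\theta_{U^c}\|^2\le\Gamma(\lambda)$.

(iii) *If $\lambda\le(1-\delta)v$, then $\ell(\lambda)/(sv^2)\to\infty$ in probability.* This follows from (A.2).

These estimates show that $R\sim\Gamma(v)$ and $u^2\sim v^2/2$. They also give $|S|=O(R/v^2)$. Hence (C3) and (4) hold, and Lemmas 4 and 5 apply. When $\kappa\to\infty$, Lemma 5 yields, uniformly in $\lambda$,
$$\mathrm{GIC}(\lambda)-c_n=\{1+o_P(1)\}\{\ell(\lambda)+\kappa\,df(\lambda)\}+o_P(R).\tag{C.1}$$

### Proof of Proposition 1

We claim that $df(\hat\lambda)=o_P(s)$. The selected size cannot increase with $\kappa$, so it suffices to prove this for $\kappa=\tau v^2$.

Since $\Lambda\ge\sqrt2v$, we have $df(\Lambda)=o_P(s)$ and $\ell(\Lambda)=\{1+o_P(1)\}sm^2v^2$. Comparing $\hat\lambda$ with $\Lambda$ in (C.1) gives
$$\ell(\hat\lambda)+\tau v^2df(\hat\lambda)\le\{1+o_P(1)\}sm^2v^2.$$
By (iii), $\hat\lambda\ge(1-\delta)v$ whp. An omitted signal has error $mv$. A retained signal has error at least $\{w(m)-C\delta\}v-C|\xi_j|$. Therefore
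$$\ell(\hat\lambda)\ge sm^2v^2-\tfrac12\tau v^2df(\hat\lambda)-\{C\delta+o_P(1)\}sv^2.$$
As $\delta$ is arbitrary, the two displays prove the claim.

It follows that $\ell(\hat\lambda)\ge\{1-o_P(1)\}sm^2v^2$ for the original $\kappa_n$. In contrast, the smallest loss is $\{1+o_P(1)\}sw(m)^2v^2$, and $w(m)\le1$. ∎

### Proof of Proposition 2

Here $\kappa/v^2\to\tau:=1/(2\omega-1/q)$ and $\Delta=o(R)$. Define
$$F(x)=x^{2-1/q}+\tau x^{-1/q}/K.$$
Its unique minimizer $x_0$ on $[1,\infty)$ satisfies $x_0^2=\max[1,\tau/\{(2q-1)K\}]$. Since $(2q-1)K\ge1$, the assumptions on $\Lambda$ give $x_0<\liminf\Lambda/v$.

Among the $O(R/v^2)$ indices with $\theta_j>\delta v$, only $o_P(R/v^2)$ have $|\xi_j|>\delta v$. Among all indices, only $o_P(s/v^2)$ have $|\xi_j|>(1+\delta)v$. Consequently,
$$df(\lambda)\ge N(\lambda+\delta v)-o_P(R/v^2)\quad\text{uniformly in }\lambda,$$
and
$$df(xv)\le N(xv-\delta v)+o_P(R/v^2)\quad\text{for fixed }x>1+2\delta.$$
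By (i) and (C.1), $\{\mathrm{GIC}(xv)-c_n\}/R\to F(x)$ in probability for each fixed $x\in(1,\liminf\Lambda/v)$.

Let $x$ decrease to $x_0$, and put $\hat x=\hat\lambda/v$. We first obtain $\ell(\hat\lambda)=O_P(R)$. Statements (ii) and (iii) then give $\hat x=O_P(1)$ and $\hat x\ge1-o_P(1)$. It follows that
$$F(\hat x)-o_P(1)\le\ell(\hat\lambda)/R+\tau\hat x^{-1/q}/K\le F(x_0)+o_P(1).$$
Hence $\hat x\to x_0$ and $\ell(\hat\lambda)/R\to x_0^{2-1/q}$ in probability. Lemma 4 gives the stated limit. ∎

### Proof of Proposition 3

We have $R\le E\ell(\Lambda)=\theta_1^2+o(1)$, and (A.3) gives $R\ge c\theta_1^2$. Thus $R\asymp\sqrt{\log d}$, and Theorem 1 proves the first statement.

Now let $\kappa=2$. Let $x_1>x_2>\cdots$ be the ordered values of $|\xi_2|,\ldots,|\xi_d|$, and put $M=\lceil(\log d)^2\rceil$. Uniformly for $i\le3M+1$, $x_i/\sqrt{2\log d}\to1$ in probability. Whp, on $\lambda\ge x_{3M+1}$, the first variable is inactive and SCAD coincides with the LASSO.

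Among the fits of size $k\le3M$, the criterion is smallest at $\lambda=x_{k+1}$. Its improvement there over the empty model is
$$h_k=\sum_{i\le k}\{i(x_i^2-x_{i+1}^2)-2\}.$$
Let $\bar F(x)=P(|\xi_1|>x)$. By the Rényi representation, the variables $E_i=i\log\{\bar F(x_{i+1})/\bar F(x_i)\}$ are independent standard exponentials. Lockhart et al. (2014) used the corresponding limit for LASSO knots.

Since $-d\log\bar F(x)/d(x^2)=1/2+O(x^{-2})$, whp
$$\max_{k\le3M}\Big|h_k-2\sum_{i\le k}(E_i-1)\Big|\le CM/\log d\le C\sqrt M.$$
Apply Kolmogorov's inequality to the first $2M$ summands, and the central limit theorem to the independent last $M$. With probability bounded away from zero, $h_{3M}>\max_{0\le k\le2M}h_k$.

On that event $\hat\lambda<x_{2M}$, so $\ell(\hat\lambda)\ge M(x_M-x_{2M})^2$. Because $x_M^2-x_{2M}^2\to2\log2$ in probability, the right side is at least $c\log d$ whp. Lemma 4 and $R\asymp\sqrt{\log d}$ complete the proof. ∎

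## REFERENCES

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014), "Living on the Edge: Phase Transitions in Convex Programs With Random Data," *Information and Inference*, 3, 224–294.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Ding, J., Tarokh, V., and Yang, Y. (2018), "Bridging AIC and BIC: A New Criterion for Autoregression," *IEEE Transactions on Information Theory*, 64, 4024–4043.

Donoho, D. L., and Johnstone, I. M. (1995), "Adapting to Unknown Smoothness via Wavelet Shrinkage," *Journal of the American Statistical Association*, 90, 1200–1224.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

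Fan, Y., and Tang, C. Y. (2013), "Tuning Parameter Selection in High Dimensional Penalized Likelihood," *Journal of the Royal Statistical Society, Ser. B*, 75, 531–552.

Flynn, C. J., Hurvich, C. M., and Simonoff, J. S. (2013), "Efficiency for Regularization Parameter Selection in Penalized Likelihood Estimation of Misspecified Models," *Journal of the American Statistical Association*, 108, 1031–1043.

Ing, C.-K. (2007), "Accumulated Prediction Errors, Information Criteria and Optimal Forecasting for Autoregressive Time Series," *The Annals of Statistics*, 35, 1238–1277.

Jiang, W., and Zhang, C.-H. (2013), "Adaptive Threshold Estimation by FDR," arXiv:1312.7840.

Lockhart, R., Taylor, J., Tibshirani, R. J., and Tibshirani, R. (2014), "A Significance Test for the Lasso," *The Annals of Statistics*, 42, 413–468.

Pang, J.-S. (1987), "A Posteriori Error Bounds for the Linearly-Constrained Variational Inequality Problem," *Mathematics of Operations Research*, 12, 474–484.

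Ramer, R. (1974), "On Nonlinear Transformations of Gaussian Measures," *Journal of Functional Analysis*, 15, 166–187.

Shao, J. (1997), "An Asymptotic Theory for Linear Model Selection," *Statistica Sinica*, 7, 221–264.

Shibata, R. (1981), "An Optimal Selection of Regression Variables," *Biometrika*, 68, 45–54.

Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Ser. B*, 58, 267–288.

Wang, L., Kim, Y., and Li, R. (2013), "Calibrating Nonconvex Penalized Regression in Ultra-High Dimension," *The Annals of Statistics*, 41, 2505–2536.

Yang, Y. (2005), "Can the Strengths of AIC and BIC Be Shared? A Conflict Between Model Identification and Regression Estimation," *Biometrika*, 92, 937–950.

Zhang, C.-H. (2010), "Nearly Unbiased Variable Selection Under Minimax Concave Penalty," *The Annals of Statistics*, 38, 894–942.

Zhang, Y., Li, R., and Tsai, C.-L. (2010), "Regularization Parameter Selections via Generalized Information Criterion," *Journal of the American Statistical Association*, 105, 312–323.
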